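# PACE WITHOUT CLIPPING: OPTIMAL AND ACCELERATED RATES FOR CONSENSUS EXTRAPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PACE trains one model on $N$ workers that average a few random coordinates in the background and add a shared momentum term, the assist. Its convergence theorem has two gaps. *a)* It clips the assist and leaves an error floor. *b)* It treats the assist as a disturbance, so it cannot show that the assist helps. We close both gaps.

First, unclipped PACE converges with no floor and no gradient bound, for every coupling strength and with slow workers that skip steps. With one divisor in its estimator changed, it attains the optimal rate for smooth objectives.

Second, if the Hessian is $L_2$-Lipschitz and bounded below by $-L_-I$, this version accelerates. For small $\epsilon$, it reaches gradient norm $\epsilon$ in $O(\epsilon^{-7/2}/N)$ steps while exchanging
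$$O\big(\Delta\sqrt{L_-}\,L_2^{1/4}\epsilon^{-7/4}+N^{1/3}\Delta\sqrt{L_2}\,\epsilon^{-3/2}\big)$$
model-equivalents, where $\Delta$ is the initial gap. The best earlier bound known to us is $O(\Delta\sqrt L\,L_2^{1/4}\epsilon^{-7/4})$. Ours does not depend on the smoothness constant $L$.

## 1 INTRODUCTION

In PACE (Anonymous, 2026), workers average a random fraction $p$ of their coordinates every $R$ steps, and the result arrives $D$ steps later. Successive averages reveal how the fleet mean is moving. A momentum buffer records this motion and feeds it back into every local step.

The main theorem of that paper assumes gradient second moments at most $G^2$, a step size $\eta\lesssim p/(LR)$, and an assist clipped to norm $\kappa_t\eta G$. With $\sigma^2$ denoting the minibatch variance, it bounds the average squared gradient norm by a constant times
$$\frac{\Delta}{\eta T}+\frac{L\eta\sigma^2}{N}+L^2\eta^2\Big(\sigma^2\frac Rp+G^2D^2\Big)+\frac{G^2}{T}\sum_t\kappa_t^2. \tag{1}$$
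The last term vanishes only if the clip gradually turns the assist off, and the bound is best with no assist at all. Remarks 7 and 8 of that paper note that its analysis shows no benefit from the assist and does not cover workers that skip updates.

We use two properties of the assist. At small step sizes, it reapplies each past gradient with a nonnegative weight, which enlarges the step of the mean without separating the workers. At large step sizes, the work it does against the gradient is nearly balanced by the change in the buffer's kinetic energy. The local steps absorb the imbalance, however sparse the exchange is.

**Contributions.** (i) We remove the clip, the floor, the bound $G$ and the $D^2$ term from (1), and we cover skipped updates (Theorem 1). (ii) Under a Lipschitz Hessian, we prove an accelerated bound in which $L$ appears only through the condition $\eta\lesssim1/(LD)$ (Theorem 2). (iii) We give a regime in which this bound is smaller by a factor $N^{1/3}$ than every earlier guarantee we know at the same bandwidth.

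## 2 RELATED WORK

**Sparse parameter mixing.** Beton et al. (2025) introduced SPARTA, and Ajanthan et al. (2026) overlapped it with computation. Maziane et al. (2026) analyze the delay-corrected version with unequal speeds, bounded gradients and no momentum.

**Local updates and outer steps.** Separate inner and outer step sizes reduce drift (Karimireddy et al., 2020; Khaled et al., 2025). For dense, blocking rounds, Fradin et al. (2025) show that an outer gain of $\sqrt N$ is enough for optimality. Corollary 1 obtains their rate with sparse, overlapped exchanges. Its choice of workers follows Tyurin & Richtárik (2023), and its proof uses virtual iterates (Stich, 2019).

**Curvature and momentum.** With a Lipschitz Hessian, the sequential exponents $7/4$ and $7/2$ are known (Carmon et al., 2018; Fang et al., 2019; Cutkosky & Mehta, 2020). Patitucci et al. (2025) attain both with one method. Yuan & Ma (2020) and Khaled et al. (2025) accelerate local methods on convex objectives.

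Our proof of Theorem 2 borrows several ideas:

- adding kinetic energy to the loss (Jin et al., 2018);
- passing from averaged gradients to an averaged point (Fang et al., 2019; Li & Lin, 2022; Okamura et al., 2024);
- controlling drift by third-order smoothness (Yuan & Ma, 2020; Glasgow et al., 2022) and by weak convexity (Luo et al., 2025);
- freezing coefficients over a mixing time (Srikant & Ying, 2019).

Table 1: Ticks sufficient for gradient norm $\epsilon$, in units of $\Delta/\epsilon^2$. Workers have equal speed and exchange one model-equivalent per $H$ ticks. Here $S=\sigma^2/\epsilon^2$ and $\ell=\sqrt{L_2\epsilon}$. The last three rows need a Lipschitz Hessian, and the last also needs a fourth noise moment.

| Method | Ticks |
|---|---|
| Local SGD (Luo et al., 2025) | $LS/N+L\sqrt{HS}+L_-H+L$ |
| Minibatch or Dual Local SGD (Fradin et al., 2025) | $LS/N+LH$ |
| **PACE, Corollary 1** | $LS/N+LH$ |
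| Patitucci et al. (2025), one worker | $\ell S+\sqrt{L\ell}$ |
| The same method, $NH$ minibatches per step | $\ell S/N+H\sqrt{L\ell}$ |
| **PACE, Corollary 2** | $\ell S/N+H\sqrt{L_-\ell}+\ell H^{3/4}S^{1/4}+\ell H+\sqrt{L\ell DH}+L_-$ |

## 3 PROBLEM SETTING

All workers start at $\theta_0\in\mathbb R^d$ and sample from one distribution. We assume the following throughout.

**(A1)** $f$ is $L$-smooth and $f(\theta_0)-\inf f\le\Delta$.

**(A2)** A query at $y$ uses a fresh minibatch and returns $\nabla f(y)+\xi$, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

**(A3)** The masks $\mathcal I_R,\mathcal I_{2R},\dots$ are independent of each other and of the data. Each contains any given coordinate with probability $p$. Also $1\le D\le R$, and $H=R/p$ is an integer.

Acceleration needs one more assumption.

**(A4)** $\nabla^2f$ is $L_2$-Lipschitz in operator norm, $\nabla^2f\succeq-L_-I$ with $0\le L_-\le L$, and $\mathbb E\|\xi\|^4\le\sigma^4$.

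The choice $L_-=L$ is always valid. A run of $T$ ticks exchanges at most $T/H$ model-equivalents per worker in expectation. We write $\|X\|_k=(\mathbb E\|X\|^k)^{1/k}$, and $c,C$ denote positive absolute constants.

## 4 METHOD

### 4.1 The update

Worker $r$ needs $k_r\in\mathbb N$ ticks per minibatch. This is the accumulate-to-match (ATM) clock. The averaging weights $w_r>0$ sum to one. The shared buffer $M$ starts at zero, and the coupling is any deterministic sequence $\lambda_t\in[\lambda,4\lambda]$ with $\lambda\ge0$. At tick $t$, worker $r$ does the following.

1. If its gradient $g$ has just finished, set $\theta_r\leftarrow\theta_r-\eta g$.
2. If a snapshot was taken at $s=t-D$, it now *lands*. Add $\bar\theta_s-\theta_{r,s}$ on $\mathcal I_s$, and update $M$ by (2).
3. Call the current values $\theta_{r,t}$ and $M_t$, and let $\bar\theta_t=\sum_rw_r\theta_{r,t}$. If $t\in\{R,2R,\dots\}$, take a snapshot on $\mathcal I_t$.
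4. If $k_r$ divides $t$, start a gradient at the look-ahead point $\theta_{r,t}+\lambda_tM_t$.
5. Add the assist $\lambda_tM_t$ to $\theta_r$.

As in the original analysis, the local optimizer is SGD, the assist is additive and common to all workers, and every worker joins every exchange. Nothing is clipped.

### 4.2 The velocity estimator

For $i\in\mathcal I_s$, let $s^-$ be the previous snapshot containing $i$, or $0$ if there is none. The echo-cancelled update is
$$M[i]\leftarrow\mu M[i]+\frac{1-\mu}{m}\Big(\bar\theta_s-\bar\theta_{s^-}-\sum_{s^-\le u<s}\lambda_uM_u\Big)[i],\qquad0\le\mu<1. \tag{2}$$
The *original estimator* divides by the observed gap $m=(s-s^-)/R$. The *mean-gap estimator* divides by $m=1/p$. Set $\chi=1/p$ for the first and $\chi=1$ for the second.

The bounds use the quantities
$$\Lambda=\lambda R,\qquad\Gamma=1+\Lambda,\qquad\bar\rho=\sum_r\frac{w_r}{k_r},\qquad\gamma=\eta\Gamma\bar\rho,$$
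$$N_w=\frac{\bar\rho^2}{\sum_rw_r^2/k_r},\qquad\tau=\max_rk_r+R\Big\lceil\frac1{p(1-\mu)}\Big\rceil.$$
Here $\gamma$ is the effective step size, $N_w$ the effective number of workers, and $\tau$ the length of the method's memory. By *equal speeds* we mean $k_r=1$ and $w_r=1/N$, so that $\bar\rho=1$ and $N_w=N$.

## 5 ANALYSIS

We first describe how one gradient enters the iterates and how far the workers separate. The two convergence theorems follow. All proofs are in Appendix A.

Index gradient computations, or *jobs*, by $a$. Job $a$ has worker $r_a$, weight $w_a=w_{r_a}$, start $s_a$, finish $c_a=s_a+k_{r_a}$, query point $y_a$ and result $g_a=\nabla f(y_a)+\xi_a$. Let $\mathcal F_t$ be generated by the masks taken and the minibatches started up to tick $t$.

**Lemma 1 (Gradient weights).** *There are nonnegative diagonal matrices $P_{a,t}$ and $U_{a,t}$, depending only on the masks and zero for $t<c_a$, such that*
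$$\bar\theta_t=\theta_0-\eta\sum_aw_aP_{a,t}g_a,\qquad\theta_{r,t}-\bar\theta_t=-\eta\sum_a(\mathbf 1\{r_a=r\}-w_a)U_{a,t}g_a.$$

*(i) $P_{a,t}$ increases to a limit $P_a$. The coefficient of $-\eta w_ag_a$ in $\lambda_tM_t$ lies between $0$ and $P_a-P_{a,t}$.*

*(ii) Given $\mathcal F_{s_a}$, the entries of $P_a-P_{a,t}$ and $U_{a,t}$ have root mean square at most $C\Gamma\sqrt\chi\,e^{-(t-s_a)/(8\tau)}$ and $Ce^{-(t-s_a)/(8\tau)}$, respectively.*

*(iii) If $t=0$ or $0\le t\le s_a-\tau$, then $\mathbb E[P_a\mid\mathcal F_t]\succeq(\Gamma/11)I$.*

**Proposition 1 (Consensus at large steps).** *Assume (A4), equal speeds, $\eta LD\le c$ and $\eta L_-H\le c$. Then $\|\theta_{r,t}-\bar\theta_t\|_4^2\le C\eta^2H\sigma^2$ for all $r$ and $t$.*

**Theorem 1 (Convergence without clipping).** *For either estimator, any $\lambda\ge0$ and any $\mu\in[0,1)$, if $\chi L\tau(\eta+\gamma)\le c$, then*
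$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta_t)\|^2\le C\Big[\frac{\Delta}{\gamma T}+\chi\frac{L\gamma\sigma^2}{N_w}+\chi L^2\eta^2\tau\sigma^2\Big]. \tag{3}$$

Taking $\eta\propto T^{-1/2}$ gives the rate $O(T^{-1/2})$ with no floor. This covers the original estimator, the original $4\to1$ coupling schedule and capacity weights.

**Corollary 1 (ATM).** *Suppose $\min_rk_r=1$, and let $k_\star$ be the least integer $k\ge1$ with $\sum_r\lfloor k/k_r\rfloor\ge S=\sigma^2/\epsilon^2$. Run the workers with $k_r\le k_\star$, using uniform weights, $\mu\le1/2$ and the mean-gap estimator. For suitable $\eta$ and $\lambda$, the right side of (3) is at most $\epsilon^2$ once*
$$T\ge C\,\frac{L\Delta}{\epsilon^2}\,(k_\star+H).$$

At equal speeds, $k_\star\le1+S/N$. For zero-respecting methods with random sparsification, Tyurin (2025) proves the lower bound $\tilde\Omega(L\Delta\epsilon^{-2}\min\{H+S/N,\,1+S\})$. Corollary 1 matches it up to logarithms when $H\le S$, and a single worker matches it otherwise. A substantially faster rate in that model therefore needs an assumption such as (A4).

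**Theorem 2 (Acceleration).** *Assume (A4), equal speeds, the mean-gap estimator, and $\lambda_t\equiv\lambda$ with $\Lambda\ge1$. Suppose $T\ge2\tau$ and*
$$\max\Big\{\Lambda(1-\mu),\ \ \eta LD,\ \ L_-(\eta H+\gamma),\ \ \frac{L_2\gamma\eta H^{3/2}\sigma}{\sqrt N}\Big\}\le c. \tag{4}$$
*Draw $s$ uniformly from $\{0,\dots,T-\tau\}$ and let $\hat\theta=\frac1\tau\sum_{t=s}^{s+\tau-1}(\bar\theta_t+\lambda M_t)$. Then*
$$\mathbb E\|\nabla f(\hat\theta)\|\le C\big(\mathcal E+L_2\gamma^2\tau^2\mathcal E^2\big),\qquad\mathcal E^2=\frac{\Delta}{\gamma T}+\frac{\sigma^2}{N\Lambda H}+(L_2\eta^2H\sigma^2)^2. \tag{5}$$

Each worker can average its own look-ahead points, so forming $\hat\theta$ costs one dense exchange.

**Corollary 2 (Time and traffic).** *In the setting of Theorem 2, let $0<\epsilon\le\Delta^{2/3}L_2^{1/3}$ and $\ell=\sqrt{L_2\epsilon}$. Suitable $\eta,\lambda,\mu$ give $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ with*
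$$T\le\frac{C\Delta}{\epsilon^2}\Big(\frac{\ell S}N+H\sqrt{L_-\ell}+\ell H^{3/4}S^{1/4}+\ell H+\sqrt{L\ell DH}+L_-\Big). \tag{6}$$
*Let $\Lambda_0=N^{1/3}+\sqrt{L_-/\ell}$. Suppose also that $S\ge DN\max\{L/\ell,\Lambda_0\}$, which holds for all small $\epsilon$ when $\sigma>0$. Then $R=D$ and $H=\lceil S/(N\Lambda_0)\rceil$ give*
$$T\le C\frac{\Delta\sqrt{L_2}\,\sigma^2}{N\epsilon^{7/2}},\qquad\frac TH\le C\Delta\Big(\frac{\sqrt{L_-}\,L_2^{1/4}}{\epsilon^{7/4}}+\frac{N^{1/3}\sqrt{L_2}}{\epsilon^{3/2}}\Big). \tag{7}$$

As $\epsilon\to0$ with $L_->0$ fixed, (7) improves on the traffic of the accelerated minibatch method by a factor $\sqrt{L/L_-}$, with the same order of samples.

For a comparison at fixed bandwidth, take $D=1$, $N=n^3$, $H=n^2$, $S=n^6$, $L_-=\ell$ and $L=n^4\ell$. The last row of Table 1 is then $O(n^3\ell)$, and every other row is at least $n^4\ell$. The accelerated rate for weakly convex objectives (Carmon et al., 2018) also costs $H\sqrt{LL_-}=n^4\ell$. The third-order bounds for Local SGD (Glasgow et al., 2022) keep a term of at least $LS/N=n^7\ell$.

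## 6 CONCLUSION

The assist in PACE needs no clip. With the mean-gap estimator, it gives the optimal rate on smooth objectives. Under a Lipschitz Hessian, it gives an accelerated rate whose traffic depends on the negative curvature $L_-$ instead of $L$.

The results have limits. We do not analyze AdamW, norm preservation or absent workers. The original estimator pays the factor $\chi=1/p$ in Theorem 1. Theorem 2 needs equal speeds and a smaller value of $\Lambda(1-\mu)$ than the original experiments use. The bound (7) counts data volume rather than messages, and we prove no matching lower bound for it.

## REFERENCES

Anonymous. PACE: Parameter averaging with consensus extrapolation for distributed training. Under review for ICLR 2027, 2026.

T. Ajanthan et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.

M. Beton et al. Improving the efficiency of distributed training using sparse parameter averaging. ICLR Workshop, 2025.

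Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.

C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019.

A. Fradin, P. Richtárik, and A. Tyurin. Local SGD and federated averaging through the lens of time complexity. arXiv:2509.23207, 2025.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.

C. Jin, P. Netrapalli, and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.

S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

A. Khaled et al. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

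H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. ICML, 2022.

R. Luo, S. Stich, S. Horváth, and M. Takáč. Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis. AISTATS, 2025.

Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

K. Okamura, N. Marumo, and A. Takeda. Heavy-ball differential equation achieves $O(\epsilon^{-7/4})$ convergence for nonconvex functions. Preprint, 2024.

F. Patitucci, R. Jiang, and A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. Preprint, 2025.

R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. COLT, 2019.

S. Stich. Local SGD converges fast and communicates little. ICLR, 2019.

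A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. NeurIPS, 2020.

## A PROOFS FOR SECTION 5

Auxiliary notation is local to each proof. The constants $C$ may change between lines and do not depend on $c$, which is chosen last. All moments used are finite, by induction on the tick.

### A.1 Elementary facts

**(F1) Geometric sums.** For $0\le\omega<1$, Cauchy–Schwarz gives
$$\sum_{j<J}\Big(\sum_{b\le j}\omega^{j-b}x_b\Big)^2\le(1-\omega)^{-2}\sum_{j<J}x_j^2.$$

**(F2) Taylor bounds.** Under (A1), $f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2$. Under (A4), the same expression is at least $-\frac{L_-}2\|y-x\|^2$. Moreover, points $y_1,\dots,y_n$ with mean $\bar y$ then satisfy
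$$\Big\|\frac1n\sum_i\nabla f(y_i)-\nabla f(\bar y)\Big\|\le\frac{L_2}{2n}\sum_i\|y_i-\bar y\|^2,$$
because the linear terms of the expansions at $\bar y$ cancel.

**(F3) Fourth moments.** For fixed $x$ and centered $\xi$, expanding gives
$$\mathbb E\|x+\xi\|^4\le\|x\|^4+8\|x\|^2\,\mathbb E\|\xi\|^2+3\,\mathbb E\|\xi\|^4.$$
By induction, a sum of $n$ martingale differences with conditional fourth moments at most $\sigma^4$ has $\|\cdot\|_4\le2\sqrt n\,\sigma$.

**(F4) Mask-dependent sums.** Let $K_a$ be finitely many diagonal matrices that depend only on the masks. Suppose their entries have root mean square at most a constant $\kappa_a$, given $\mathcal F_{s_a}$. Then
$$\Big\|\sum_aK_ag_a\Big\|_2\le\sum_a\kappa_a\|\nabla f(y_a)\|_2+\sigma\Big(\sum_a\kappa_a^2\Big)^{1/2}.$$
*Proof.* We have $\|K_aX\|_2\le\kappa_a\|X\|_2$ for $\mathcal F_{s_a}$-measurable $X$. Use the triangle inequality for the true gradients. The vectors $K_a\xi_a$ are orthogonal, since they are martingale differences once all masks are fixed. □

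### A.2 Proof of Lemma 1 (gradient weights)

Fix a job $a$ and a coordinate $i$. Let $T_1<T_2<\cdots$ be the snapshots at or after $c_a$ that contain $i$. Let $G_0$ count the snapshot times in $[c_a,T_1]$, and put $G_l=(T_{l+1}-T_l)/R$. These variables are independent and geometric with mean $1/p$, and they are independent of $\mathcal F_{s_a}$. Let $m_a$ be the divisor used in (2) for snapshot $T_1$. For the original estimator, $m_a\ge G_0$.

Corrections preserve the weighted mean, so the bracket in (2) equals $-\eta\sum_{s^-<c_a\le s}w_ag_a$. The coefficient of $-\eta w_ag_a[i]$ in $M_u[i]$ is therefore
$$K_u=(1-\mu)\mu^{l-1}/m_a\qquad\text{for }T_l+D\le u<T_{l+1}+D,$$
and it is zero before $T_1+D$. Setting $P_{a,t}[i]=\mathbf 1\{c_a\le t\}+\sum_{u<t}\lambda_uK_u$ gives the first identity and (i).

The assist cancels from $\theta_{r,t}-\bar\theta_t$. Since $D\le R$, each correction lands before the next snapshot is taken. The correction for $T_1$ thus removes job $a$ from the deviation exactly once. This gives the second identity, with $U_{a,t}[i]=\mathbf 1\{c_a\le t<T_1+D\}$.

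For (ii), let $x=R/(8\tau)$, so that $2x\le p(1-\mu)/4$. A geometric variable $G$ satisfies
$$\mathbb Ee^{2xG}=\frac p{e^{-2x}-1+p}\le\frac1{1-(1-\mu)/4},\qquad\Pr(G=n)\,e^{2xn}\le e\,p\,e^{-3pn/4}.$$
The first bound gives $\sum_{l\ge1}(1-\mu)(\mu\|e^{xG}\|_2)^{l-1}\le4/3$. The second gives $\|Ge^{xG}\|_2\le C/p$ and $\|e^{xG}/G\|_2\le C\sqrt p$. For either estimator, $e^{xG_0}/m_a$ therefore has conditional root mean square at most $Cp\sqrt\chi$.

Now $T_{l+1}+D-s_a\le\tau+R(G_0+\dots+G_l)$. Multiplying each term with $u\ge t$ by $e^{(u-t)/(8\tau)}\ge1$ yields
$$(P_a-P_{a,t})[i]\le Ce^{-(t-s_a)/(8\tau)}\Big[1+\frac{\Lambda}{m_a}\sum_{l\ge1}(1-\mu)\mu^{l-1}G_l\,e^{x(G_0+\dots+G_l)}\Big].$$
By independence and the triangle inequality, the bracket has conditional root mean square at most $1+C\Lambda\sqrt\chi$. Likewise $U_{a,t}[i]\le Ce^{-(t-s_a)/(8\tau)}e^{xG_0}$. This proves (ii).

For (iii), note that $P_a[i]\ge1+\Lambda Y/m_a$, where $Y=\sum_{l\ge1}(1-\mu)\mu^{l-1}G_l$. The variable $Y$ has mean $1/p$ and is independent of $(m_a,\mathcal F_{s_a})$. This settles the mean-gap case.

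For the original estimator, let $n=\lceil1/p\rceil$. The last $n$ snapshots before $c_a$ all come after $t$. With probability at least $1-1/e$, one of them contains $i$ or there are fewer than $n$ of them. Independently, $G_0\le n$ with probability at least $1-1/e$. On both events, $m_a\le2n\le4/p$. Hence $\mathbb E[Y/m_a\mid\mathcal F_t]\ge(1-1/e)^2/4>1/11$. □

### A.3 Proof of Proposition 1 (consensus at large steps)

Fix two workers and let $\psi_t=\theta_{r,t}-\theta_{r',t}$. A local step maps $\psi$ to $(I-\eta A)\psi-\eta(\xi_r-\xi_{r'})$. Here $A$ is an averaged Hessian determined by the past, so $\|I-\eta A\|\le1+\eta L_-$. By (F3) and Young's inequality, the step takes $V=\mathbb E\|\psi\|^4$ to at most
$$(1+\eta L_-)^4V+C\eta^2\sigma^2\sqrt V+C\eta^4\sigma^4\le\Big(1+\frac1{16H}\Big)V+C\eta^4\sigma^4H. \tag{8}$$

Consider the snapshot at $s$. Let $\Pi$ project onto its mask, and let $\psi^-$ be the difference just before it lands. Afterwards the difference is $(I-\Pi)\psi^-+\Pi(\psi^--\psi_s)$. The mask has had no effect before landing, so it is independent of both vectors.

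Put $X=\|\psi^-\|^2$ and $Y=\|\psi^--\psi_s\|^2$, and let $X_\Pi,Y_\Pi$ be their parts on the mask. Averaging over the mask gives
$$\mathbb E_\Pi(X-X_\Pi+Y_\Pi)^2\le(1-p)X^2+2pXY+pY^2\le(1-p/2)X^2+3pY^2.$$

No other correction lands during these $D$ steps. Let $m$ be the largest value of $\|\psi-\psi_s\|_4$ over them. By (F3),
$$m\le\eta LD\,(\|\psi^-\|_4+2m)+C\eta\sqrt D\,\sigma.$$
For small $c$, this gives $m\le\frac14\|\psi^-\|_4+C\eta\sqrt D\sigma$, and so $\mathbb EY^2\le\frac1{32}\mathbb EX^2+C\eta^4\sigma^4D^2$. A landing therefore takes $V$ to at most $(1-p/4)V+Cp\eta^4\sigma^4D^2$.

Together with $R$ applications of (8), one window takes $V$ to at most $e^{-3p/16}V+Cp\eta^4\sigma^4H^2$. Since $\psi_0=0$, we get $V\le C\eta^4\sigma^4H^2$ at all times. The claim follows by averaging over $r'$. □

### A.4 Proof of Theorem 1 and Corollary 1 (convergence)

Split time into blocks $[j\tau,(j+1)\tau)$, and let $b(a)$ be the block containing $s_a$. Worker $r$ starts between $\tau/(2k_r)$ and $2\tau/k_r$ jobs in each block. Hence
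$$\frac{\tau\bar\rho}2\le\sum_{b(a)=j}w_a\le2\tau\bar\rho,\qquad\sum_{b(a)=j}w_a^2\le\frac{2\tau\bar\rho^2}{N_w}. \tag{9}$$
Define the virtual iterate $z_j=\theta_0-\eta\sum_{b(a)<j}w_aP_ag_a$ and the time $t_j=\max(j-1,0)\tau$. Let $\mathcal X_j$ consist of $z_j$, the points $y_a$ with $b(a)=j$, and the means $\bar\theta_t$ with $t_j\le t<(j+1)\tau$. Set
$$h_j=\nabla f(\bar\theta_{t_j}),\qquad F_j=\|h_j\|_2,\qquad E_j=L\max_{X,X'\in\mathcal X_j}\|X-X'\|_2.$$
Every $X\in\mathcal X_j$ has $\|\nabla f(X)\|_2\le F_j+E_j$. Write $\alpha=\chi L\tau(\eta+\gamma)\le c$.

**Spread within a block.** By Lemma 1(i)–(ii), each $X\in\mathcal X_j$ satisfies $X-z_j=-\eta\sum_{b(a)\le j}K_ag_a$, where (F4) applies with
$$\kappa_a=Ce^{-(j-b(a))/8}\big(\Gamma\sqrt\chi\,w_a+\mathbf 1\{r_a=r\}\big).$$
The indicator is needed only when $X$ is a query point of worker $r$. Using (9),
$$E_j\le\frac{C\alpha}{\sqrt\chi}\sum_{b\le j}e^{-(j-b)/8}(F_b+E_b)+C\sqrt V,\qquad V=L^2\tau\sigma^2\Big(\frac{\chi\gamma^2}{N_w}+\eta^2\Big).$$
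Square, sum over $j<J$, apply (F1), and move the $E$ terms to the left. This gives
$$\chi\sum_{j<J}E_j^2\le C\alpha^2\sum_{j<J}F_j^2+C\chi JV. \tag{10}$$

**Descent.** Let $b(a)=j$. Conditioning on all masks and all earlier minibatches shows that $\mathbb E\langle\nabla f(z_j),P_a\xi_a\rangle=0$. For the true gradient, write
$$\langle\nabla f(z_j),P_a\nabla f(y_a)\rangle=\langle h_j,P_ah_j\rangle+\langle h_j,P_a(\nabla f(y_a)-h_j)\rangle+\langle\nabla f(z_j)-h_j,P_a\nabla f(y_a)\rangle.$$
Lemma 1(iii) bounds the first term from below. In the other two, $P_a$ acts on an $\mathcal F_{s_a}$-measurable vector, so Lemma 1(ii) applies with $t=s_a$. The expectation is at least
$$\frac\Gamma{11}F_j^2-C\Gamma\sqrt\chi\,E_j(F_j+E_j)\ge\Gamma\Big(\frac{F_j^2}{22}-C\chi E_j^2\Big).$$
By (F4) and (9),
$$\|z_{j+1}-z_j\|_2^2\le C\chi\gamma^2\Big[\tau^2(F_j^2+E_j^2)+\frac{\tau\sigma^2}{N_w}\Big].$$
Substituting both estimates into (F2) gives
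$$\mathbb Ef(z_{j+1})-\mathbb Ef(z_j)\le\gamma\tau\Big[-\Big(\frac1{44}-C\alpha\Big)F_j^2+C\chi E_j^2+C\chi\frac{L\gamma\sigma^2}{N_w}\Big].$$
Sum over $j<J$, and use (10) and $L\gamma\tau\chi\le1$. For small $c$,
$$\frac1J\sum_{j<J}(F_j^2+E_j^2)\le C\Big[\frac\Delta{\gamma\tau J}+\chi\frac{L\gamma\sigma^2}{N_w}+\chi L^2\eta^2\tau\sigma^2\Big].$$
For $J=\lceil T/\tau\rceil$, the left side of (3) is at most $\frac2J\sum_{j<J}(F_j+E_j)^2$. This proves the theorem. □

*Proof of Corollary 1.* Here $N_w=\sum_{k_r\le k_\star}1/k_r\ge\max\{1,S/k_\star\}$ and $\tau\le k_\star+3H$. Choose $\lambda$ so that $\Gamma\bar\rho\ge\sqrt{N_w}$. Then choose $\eta$ so that $\gamma=c'/(L(k_\star+3H))$, for a small constant $c'$.

Since $\eta\le\gamma/\sqrt{N_w}$, the step condition holds and the third term of (3) is at most the second. The second is at most $c'\epsilon^2$. The stated $T$ controls the first. □

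### A.5 Proof of Theorem 2 (acceleration)

Since $\Lambda\ge1$, we may redefine $\gamma=\eta\Lambda$ at the cost of a factor of two. Put
$$\delta=1-\mu,\qquad\kappa=\Lambda\delta\le c,\qquad\zeta=\kappa\eta/H,\qquad q_t=\lambda M_t,\qquad y_t=\bar\theta_t+q_t.$$
Then $\delta\le\kappa$, $\eta\le\gamma$, $\delta\gamma=\kappa\eta$ and $H/\delta\le\tau\le3H/\delta$.

Let $\mathcal G_t$ be generated by the masks that have landed by tick $t$ and the minibatches started before $t$. Let $g_t$ be the average of the gradients started at $t$. Then
$$y_{t+1}=y_t-\eta g_t+q_{t+1},\qquad g_t=\nabla f(y_t)+b_t+\xi_t.$$
Given $\mathcal G_t$, the noise $\xi_t$ is centered with variance at most $\sigma^2/N$. The bias $b_t$ is $\mathcal G_t$-measurable. By (F2) and Proposition 1, $\|b_t\|_2\le\beta:=CL_2\eta^2H\sigma^2$.

Let $\Pi_{t+1}$ project onto the mask landing at $t+1$, with $\Pi_{t+1}=0$ if none lands. It is independent of $\mathcal G_t$ and $g_t$. We have $\mathbb E\Pi_{t+1}=(n_t/H)I$, where $n_t=R$ if $t+1$ is a landing tick and $n_t=0$ otherwise.

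Let $T'\le2T$ be the first landing tick after $T$. Unmarked sums run over $0\le t<T'$. Since $q_t$ starts at zero and is constant between landings,
$$\sum n_t\|q_t\|_2^2=\sum\|q_t\|_2^2. \tag{11}$$

**Step 1: remove the fast fluctuations.** Applying the descent lemma to $y_t$ would cost $L\eta^2\sigma^2/N$ per tick. To avoid this, define $e_0=0$ and
$$x_t=y_t-e_t,\qquad h_t=\nabla f(x_t),\qquad(1+1/H)\,e_{t+1}=e_t-\eta(g_t-h_t).$$
The vectors $x_t,h_t,e_t$ are $\mathcal G_t$-measurable, and
$$x_{t+1}=x_t-\eta h_t+q_{t+1}+e_{t+1}/H. \tag{12}$$
With $A_t=\int_0^1\nabla^2f(x_t+ue_t)\,du$, the recursion for $e_t$ reads
$$e_{t+1}=\Phi_te_t-\frac{\eta\,(b_t+\xi_t)}{1+1/H},\qquad\Phi_t=\frac{I-\eta A_t}{1+1/H}. \tag{13}$$
By (4), $\|\Phi_t\|\le\omega:=e^{-1/(4H)}$. Let $\nu=\eta\sigma\sqrt{H/N}$. Holding the matrices $\Phi_t$ fixed, split $e_t$ into the responses to $b$ and to $\xi$. The first has $\|\cdot\|_2\le C\eta H\beta$ by the triangle inequality. The second has $\|\cdot\|_2\le C\nu$, because each $\xi_t$ is orthogonal to the past. Thus
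$$\|e_t\|_2\le\bar e:=C(\nu+\eta H\beta).$$
Our goal is to bound
$$\mathcal D=\sum\Big(\eta\|h_t\|_2^2+\frac{\|q_t\|_2^2}\gamma\Big)+\mathcal N,\qquad\text{where}\quad\mathcal N=\frac{T\bar e^2}{\eta H^2}.$$

**Step 2: complete the buffer.** Let $s_i=s_i(t)$ be the last snapshot containing $i$ that has landed by $t$, or $0$ if there is none. Add the unreported gradients to the buffer by setting
$$\hat q_t[i]=q_t[i]-\zeta\sum_{s_i\le s<t}g_s[i],\qquad v_t=\hat q_t-\frac\kappa He_t.$$
Since $\zeta=\lambda(1-\mu)p\eta$, the update (2) gives the exact identities
$$\hat q_{t+1}=\hat q_t-\zeta g_t-\delta\Pi_{t+1}q_t,\qquad v_{t+1}=v_t-\zeta h_t+\frac\kappa{H^2}e_{t+1}-\delta\Pi_{t+1}q_t. \tag{14}$$
Telescoping the definition of $e_t$ also gives
$$(q_t-v_t)[i]=\frac\kappa He_{s_i}[i]+\sum_{s_i\le s<t}\Big(\zeta h_s-\frac\kappa{H^2}e_{s+1}\Big)[i].$$

The event $\{s_i=s\}$ depends only on masks taken at or after $s$. These land after $s$, so the event is independent of $e_s$. The vector of first terms therefore has $\|\cdot\|_2\le\kappa\bar e/H$.

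The event $\{s_i\le s\}$ depends only on masks taken after $s$. It is independent of $(h_s,e_{s+1})$ and has probability at most $Ce^{-(t-s)/H}$. The triangle inequality and Cauchy–Schwarz now give
$$\|q_t-v_t\|_2^2\le\frac{C\kappa^2\eta^2}H\sum_{s<t}e^{-(t-s)/(2H)}\|h_s\|_2^2+\frac{C\bar e^2}{H^2}.$$
Summing and using $R\le H$,
$$\sum(1+n_t)\|q_t-v_t\|_2^2\le C\eta\,(\kappa^2\mathcal D+\mathcal N). \tag{15}$$

**Step 3: balance the energy.** Let $\tilde x_t=x_t-\eta h_t$ and $\tilde x_{-1}=\theta_0$. By (12), $x_t=\tilde x_{t-1}+q_t+e_t/H$. Apply both bounds of (F2) at $x_t$ to get
$$f(\tilde x_t)-f(\tilde x_{t-1})\le-\frac\eta2\|h_t\|^2+\Big\langle h_t,\,q_t+\frac{e_t}H\Big\rangle+L_-\|q_t\|^2+\frac{L_-\|e_t\|^2}{H^2}.$$
Expanding the second identity in (14) gives
$$\begin{aligned}\frac{\|v_{t+1}\|_2^2-\|v_t\|_2^2}{2\zeta}\le{}&-\mathbb E\langle h_t,v_t\rangle-\frac{n_t}\gamma\,\mathbb E\langle v_t,q_t\rangle+\frac{\mathbb E\langle v_t,e_{t+1}\rangle}{\eta H}\\&+\frac32\Big(\zeta\|h_t\|_2^2+\frac{\kappa\bar e^2}{\eta H^3}+\frac{\delta n_t}\gamma\|q_t\|_2^2\Big).\end{aligned}$$
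Add the two displays in expectation. The work $\langle h_t,q_t\rangle$ done by the assist cancels up to $\langle h_t,q_t-v_t\rangle$. We bound what remains by
$$\Big\langle h_t,\,q_t-v_t+\frac{e_t}H\Big\rangle\le\frac\eta8\|h_t\|^2+\frac4\eta\Big(\|q_t-v_t\|^2+\frac{\|e_t\|^2}{H^2}\Big),$$
$$-\langle v_t,q_t\rangle\le-\tfrac12\|q_t\|^2+\tfrac12\|q_t-v_t\|^2.$$
Sum over $t$, and use (11), (15), $L_-\gamma\le c$ and $\kappa\le c$. For small $c$,
$$\frac{\mathcal D}4\le\Delta+C\mathcal N+X,\qquad X=\frac1{\eta H}\sum\mathbb E\langle v_t,e_{t+1}\rangle. \tag{16}$$

**Step 4: bound the motion over $n$ ticks.** Define
$$z_t=\|q_t\|_2+\|v_t\|_2+\eta\|h_t\|_2+\frac{\bar e}H,\qquad d_{s,n}=2Hz_s+\sum_{t=s}^{s+n}z_t.$$
By (12), $\|x_u-x_s\|_2+\|e_u-e_s\|_2\le d_{s,n}$ for $s\le u\le s+n$. From here on, sums over $s$ are restricted to $s+n<T'$. By (15) and Cauchy–Schwarz,
$$\sum z_t^2\le C\gamma\mathcal D,\qquad\sum_{s\ge0}d_{s,n}^2\le C(H+n)^2\gamma\mathcal D. \tag{17}$$

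Split $\Pi_{u+1}q_u$ into its conditional mean and a martingale difference. Any $n$ consecutive values of $n_u$ sum to at most $n+R$, so
$$\Big\|\sum_{u=s}^{s+n-1}\Pi_{u+1}q_u\Big\|_2^2\le2\Big(\frac{n+R}H+1\Big)\sum_{u=s}^{s+n-1}\frac{n_u}H\|q_u\|_2^2.$$
Each $u$ occurs for at most $n$ values of $s$. With (11), this gives the first bound below. The second follows from it, (14) and $\delta^2\gamma\le\eta$:
$$\sum_s\Big\|\sum_{u=s}^{s+n-1}\Pi_{u+1}q_u\Big\|_2^2\le C\Big(1+\frac nH\Big)^2\gamma\mathcal D,\qquad\sum_s\|v_{s+n}-v_s\|_2^2\le C\Big(1+\frac nH\Big)^2\eta\mathcal D. \tag{18}$$
Negative $s$ are allowed in (18), with $q_s=v_s=0$ for $s\le0$.

**Step 5: bound $X$.** The response to $b$ in (13) contributes at most $C\beta\sum\|v_t\|_2\le C\beta\sqrt{T\gamma\mathcal D}$.

The response to $\xi$ equals $\frac1H\sum_{s>-H}e^s_t$. Here $e^s$ solves (13) from zero, with the same matrices $\Phi_t$ and with input $\xi_t\mathbf 1\{s\le t<s+H\}$. Orthogonality gives
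$$\mathbb E\big[\|e^s_t\|^2\mid\mathcal G_{\max(s,0)}\big]^{1/2}\le C\nu\,\omega^{t-s}. \tag{19}$$
The contribution of this response to $X$ is
$$\frac1{\eta H^2}\sum_{n\ge0}\sum_s\Big(\mathbb E\langle v_{s+n}-v_s,\,e^s_{s+n+1}\rangle+\mathbb E\langle v_s,\,e^s_{s+n+1}\rangle\Big).$$
By Cauchy–Schwarz, (18) and (19), the first inner products contribute at most
$$\frac{C\nu}{\eta H^2}\sum_{n\ge0}\omega^n\Big(1+\frac nH\Big)\sqrt{T\eta\mathcal D}\le C\sqrt{\mathcal N\mathcal D}.$$

The second inner products vanish for $s\le0$. For $s>0$, write $\Phi_u=\Phi_s+(\Phi_u-\Phi_s)$ in the recursion for $e^s$. Since $\Phi_s$ is $\mathcal G_s$-measurable, the noise inputs drop out of the conditional mean:
$$\mathbb E[e^s_{s+n+1}\mid\mathcal G_s]=\sum_{u=s}^{s+n}\Phi_s^{\,s+n-u}\,\mathbb E\big[(\Phi_u-\Phi_s)e^s_u\mid\mathcal G_s\big].$$
The Lipschitz Hessian gives $(\mathbb E\|\Phi_u-\Phi_s\|^2)^{1/2}\le\eta L_2d_{s,n}$. Conditional Cauchy–Schwarz and (19) then yield
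$$\big\|\mathbb E[e^s_{s+n+1}\mid\mathcal G_s]\big\|_2\le C\nu\,\omega^n(n+1)\,\eta L_2\,d_{s,n}.$$
Since $v_s$ is $\mathcal G_s$-measurable, (17) bounds the contribution of the second inner products by
$$\frac{C\nu L_2}{H^2}\sum_{n\ge0}\omega^n(n+1)(H+n)\,\gamma\mathcal D\le CL_2\nu H\gamma\,\mathcal D\le Cc\,\mathcal D.$$
The last inequality is the last condition in (4).

Insert these three bounds into (16) and apply Young's inequality. For small $c$,
$$\mathcal D\le C(\Delta+\mathcal N+\gamma T\beta^2)\le C\gamma T\mathcal E^2, \tag{20}$$
because $\mathcal N\le CT\eta\big(\sigma^2/(NH)+\beta^2\big)$.

**Step 6: pass to the averaged point.** Sum the first identity in (14) over the output window:
$$\zeta\sum_{t=s}^{s+\tau-1}g_t=\hat q_s-\hat q_{s+\tau}-\delta\sum_{t=s}^{s+\tau-1}\Pi_{t+1}q_t.$$
We have $\zeta\tau\ge\gamma$, $\|\hat q_t\|_2\le z_t$ and $\delta(1+\tau/H)\le4$. There are at least $T/2$ choices of $s$. By (17), (18) and (20), the window average of $g_t$ therefore has mean square at most $C\mathcal E^2$.

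The window averages of $b_t$ and $\xi_t$ have mean square at most $\beta^2$ and $\sigma^2/(N\tau)$. Both are at most $C\mathcal E^2$, since $\tau\ge\Lambda H$. Hence the window average of $\nabla f(y_t)$ has expected norm at most $C\mathcal E$.

Finally, the spread of the window about its mean is at most its spread about $y_s$. By (17) and (20),
$$\mathbb E\,\frac1\tau\sum_{t=s}^{s+\tau-1}\|y_t-\hat\theta\|^2\le\frac2T\sum_{s=0}^{T-\tau}d_{s,\tau}^2\le C\gamma^2\tau^2\mathcal E^2.$$
The last part of (F2) now gives (5). □

### A.6 Proof of Corollary 2 (time and traffic)

Let $c$ be the constant in (4), and let $C_1$ be a large absolute constant. Choose
$$\Lambda=C_1\max\Big\{1,\ \frac S{NH},\ \sqrt{\frac{L_-}\ell},\ \Big(\frac SH\Big)^{1/4},\ \sqrt{\frac{LD}{\ell H}},\ \frac{L_-}{\ell H}\Big\},$$
$$1-\mu=\frac c\Lambda,\qquad\eta=\frac1{\ell H\Lambda^2},\qquad T=\Big\lceil\frac{C_1\Delta\ell H\Lambda}{\epsilon^2}\Big\rceil.$$
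Then $1\le\gamma\ell H\Lambda\le2$ and $\tau\le3H\Lambda/c$. The assumption on $\epsilon$ says that $\Delta\ell\ge\epsilon^2$, so $T\ge2\tau$.

Both $\eta LD$ and $\eta L_-H$ are at most $C_1^{-2}$, and $L_-\gamma\le2/C_1$. Also $L_2\gamma\eta H^{3/2}\sigma\le2\sqrt{S/H}/\Lambda^3\le2/C_1^2$. Thus (4) holds.

Each term of $\mathcal E^2$ is at most $\epsilon^2/C_1$. For the third, use $L_2\eta^2H\sigma^2=\epsilon S/(H\Lambda^4)$. Moreover $L_2\gamma^2\tau^2\le36/(c^2\epsilon)$. For large $C_1$, the bound (5) is therefore at most $\epsilon$. Substituting $\Lambda$ into $T$ gives (6).

Now take $H=\lceil S/(N\Lambda_0)\rceil$. The assumption on $S$ gives $D\le H\le2S/(N\Lambda_0)$, so $p=D/H$ is admissible. It also gives
$$\frac S{NH}\le\Lambda_0,\qquad\frac SH\le N\Lambda_0\le\Lambda_0^4,\qquad\frac{L_-}{\ell H}\le\frac{LD}{\ell H}\le\Lambda_0.$$
Hence $\Lambda\le C_1\Lambda_0$. It follows that $T/H\le C\Delta\ell\Lambda_0/\epsilon^2$ and $T\le C\Delta\ell S/(N\epsilon^2)$, which is (7). □
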